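# An efficient algorithm for contextual bandits with changing objectives, and an impossibility theorem for confidence bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with an arbitrary policy set $\Pi$, where contexts and outcomes are i.i.d. but the objective changes in every round. The agent is told each objective before acting, and competes with the best mixed policy *for that round*. When the sequence of objectives is fixed in advance, we give an oracle-efficient algorithm with regret $\tilde O(\sqrt{KT\ln|\Pi|})$ for $K$ actions and $T$ rounds. This is the optimal rate for a single objective, and it holds however often the objective changes.

We then show that objectives which react to the history are harder by a *polynomial* factor in $T$, for every algorithm, even with two actions and noiseless rewards. As a consequence, the confidence-sum lemma behind optimistic algorithms for bandits with knapsacks and concave rewards is false for general policy sets, however the confidence intervals are built. The hard policy sets are constructed from protocols for private information retrieval.

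## 1 Introduction

In the *contextual bandit* problem, an agent repeatedly sees a context, takes an action and observes the outcome of that action alone. The usual formulation fixes once and for all what an outcome is worth. In applications this is often the least stable part of the problem. Users may respond to advertisements in the same way for months, while bids, spending plans and the list of approved targeting policies change daily. One would like to learn the response once and act well for every objective that comes along.

Without contexts, one lemma handles such variants. There are confidence intervals for the $K$ arms that are valid under *any* adaptive way of choosing arms, and whose widths at the chosen arms sum to $\tilde O(\sqrt{KT})$. Bounds of this kind drive the Upper Confidence Bound (UCB) algorithms for sleeping arms (Kleinberg et al., 2010) and for knapsacks and concave rewards (Agrawal and Devanur, 2014). Sankararaman and Slivkins (2021) made this *confidence sum* the basis of a general reduction for knapsack problems. Analogous bounds exist when rewards are linear (Abbasi-Yadkori et al., 2011) or belong to a known function class (Xu and Zeevi, 2020).

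For *general* policy sets, with no model of the outcomes, progress has taken another route. Dudík et al. (2011) and Agarwal et al. (2014) obtained optimal regret using an optimization oracle. Badanidiyuru et al. (2014) added knapsacks. Agrawal, Devanur and Li (2016), whose work is our starting point, gave efficient algorithms for knapsacks and for concave objectives. Each of these algorithms explores only enough to evaluate policies that are good for one fixed objective.

Existing methods lose much when the objective changes. Adversarial algorithms (Auer et al., 2002; Banihashem and Hajiaghayi, 2026) compete with one policy for all rounds. Algorithms for non-stationary data pay the square root of the number of changes (Chen et al., 2019). Treating policies as arms costs $\sqrt{|\Pi|T}$, and uniform exploration costs $T^{2/3}$. Off-policy intervals that are valid under adaptive logging are known (Hadad et al., 2021; Waudby-Smith et al., 2024), but come with no square-root bound on the confidence sum. Two questions arise. Can changing objectives be handled at the optimal rate? And does the confidence-sum lemma hold for general policy sets?

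**Main Contributions.** The answer to the first question is yes, for every sequence of objectives that is fixed before play and revealed online. Our algorithm allows the valuation of outcomes, the concave objective and the set of available policies to change in every round. It accesses policies only through an oracle.

The answer to the second question is no. If prices may react to the history, every algorithm has regret at least $T^{c}\sqrt{T\ln|\Pi|}$ on some instances, for an absolute constant $c>0$. A second construction rules out $\sqrt T\,\mathrm{polylog}(T|\Pi|)$. The same bounds hold for the confidence sum of any valid intervals, even ones tailored to $\Pi$ with unlimited computation. To our knowledge, both the upper bound and these lower bounds are new.

The algorithm combines the independent layers of Auer (2002) and Chu et al. (2011), the balance heuristic of Veach and Guibas (1995), and a potential argument like that of Xu and Zeevi (2020). The lower bound is closest in spirit to Lattimore (2023), who showed that adaptive designs widen confidence intervals in linear regression; see also Jin (2026) on adaptive action sets in the linear model. Our difficulty is that the adversary must extract many more than $\ln|\Pi|$ bits of freedom from a single policy. We obtain them from private information retrieval (Chor et al., 1998).

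**Organization.** Section 2 sets up the problem and states the results. Sections 3 and 4 present and analyze the algorithm. Section 5 proves the lower bounds. The appendices contain the concentration argument and the combinatorial constructions.

## 2 Preliminaries and Main Results

**CBwO.** The problem of Contextual Bandits with changing Objectives (CBwO) has a set $A$ of $K$ actions, a context space $X$ and an outcome space $\mathcal O$. Pairs $(x_t,o_t)\in X\times\mathcal O^A$ are drawn i.i.d. from an unknown distribution $\mathcal D$. At the start of round $t$, the algorithm is told an *objective*, consisting of:

- a valuation $\phi_t:X\times A\times\mathcal O\to[-1,1]^d$;
- a concave function $f_t:\mathbb R^d\to\mathbb R$ that is 1-Lipschitz in $\|\cdot\|_\infty$;
- a nonempty set $\Pi_t$ of available policies.

The algorithm then picks a randomized rule $P_t(a|x)$, sees $x_t$, draws $a_t\sim P_t(\cdot|x_t)$ and observes $o_t(a_t)$.

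The objectives are *oblivious* if they are fixed before play, and *adaptive* if they may depend on earlier rounds. In both cases they may depend on $\mathcal D$.

**Policy Set.** Each $\Pi_t$ is a subset of a finite set $\Pi\subseteq A^X$. Let $\mathcal C(\Pi_t)$ be the set of distributions over $\Pi_t$. We identify such a *mixed policy* $P$ with the rule $P(a|x)=\sum_{\pi:\pi(x)=a}P(\pi)$. Our algorithm always plays from $\mathcal C(\Pi_t)$. Our lower bounds allow arbitrary rules.

**Benchmark and Regret.** For a rule $P$, let
$$\mathbf V_t(P):=\mathbb E_{(x,o)\sim\mathcal D}\sum_aP(a|x)\,\phi_t(x,a,o(a)),\qquad F_t(P):=f_t(\mathbf V_t(P)).$$
Let $P_t^*$ maximize $F_t$ over $\mathcal C(\Pi_t)$. The regret is
$$\mathrm{regret}(T):=\sum_{t=1}^T\big(F_t(P_t^*)-F_t(P_t)\big).$$

**AMO.** An *arg max oracle* (AMO) for $\Pi_t$ takes a list of pairs $(x_s,r_s)\in X\times\mathbb R^A$ and returns a policy in $\Pi_t$ maximizing $\sum_s r_s(\pi(x_s))$. Like Agrawal et al. (2016), we assume that $f_t$ plus a linear function can be maximized over a box in polynomial time.

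**Main Results.** Oblivious changes are almost free.

**Theorem 1.** *For CBwO with oblivious objectives and any $\delta\in(0,1)$, there is a polynomial-time algorithm that makes $\tilde O(d)$ calls to AMO per round and, with probability at least $1-\delta$, has*
$$\mathrm{regret}(T)=O\Big(\sqrt{KT\,\ln(4dT^2|\Pi|/\delta)\,\ln(1+T)}\Big).$$

The rate is optimal up to logarithmic factors already for one fixed linear objective (Agarwal et al., 2012).

*Remark.* Changing budgets are a special case. Suppose the valuation lists a reward $r\in[0,1]$ and consumptions $v_j\in[0,1]$. Suppose also that a no-op policy is always available, and that round $t$ has budgets $\beta_{t,j}\ge\beta$, where $\beta\in(0,1]$. A policy that exceeds these budgets by $\gamma$ earns at most $\gamma/\beta$ more than the best feasible one, since it can be scaled down. Apply Theorem 1, after rescaling, to the penalized objective $r-\frac2\beta\max_j(v_j-\beta_{t,j})^+$, as in Agrawal et al. (2016). The per-round expected violations then sum to $\tilde O(\sqrt{KT\ln|\Pi|})$. The total shortfall in reward is at most $O(1/\beta)$ times this bound.

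For the lower bounds, a very special case suffices. In a *priced instance*, $A=\{0,1\}$ and contexts are uniform on a known finite set. Action 0 has outcome 0, and action 1 at context $x$ has a fixed outcome $\mu_x\in\{0,1\}$. We take $d=1$, $f_t(y)=y$, $\Pi_t=\Pi$ and $\phi_t(x,a,o)=a\,(o-c_t(x))$, where $c_t(x)\in[0,1]$ is an announced price. Thus $F_t(\pi)$ is the fixed number $R(\pi):=\mathbb E_x[\pi(x)\mu_x]$ minus a known cost.

**Theorem 2.** *Let $\Delta$ be either of the following:*

*(a) $\Delta=T^{c}\sqrt{T\ln|\Pi|}$, where $c>0$ is a suitable absolute constant;*

*(b) $\Delta=\sqrt T\,\ln^C(T|\Pi|)$, where $C$ is any constant.*

*For infinitely many $T$ there is a policy set $\Pi$ such that every algorithm has $\mathbb E[\mathrm{regret}(T)]\ge\Delta$ on some priced instance with adaptive prices.*

A *confidence procedure* watches policies $\pi_1,\pi_2,\ldots\in\Pi$ being played. Before each round $t$, it outputs a closed interval $I_t(\pi)$ for every $\pi\in\Pi$. Call it *valid* if, for every $\mu$ and every adaptive way of choosing the $\pi_t$, with probability at least $1-1/T$ we have $R(\pi)\in I_t(\pi)$ for all $t\le T$ and all $\pi$.

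**Corollary 3.** *For the horizons and policy sets of Theorem 2, every valid confidence procedure has $\mathbb E\sum_t|I_t(\pi_t)|\ge\Delta-2$ for some $\mu$ and some adaptive way of choosing the $\pi_t$.*

Our proof gives $c=10^{-5}$, which we have not optimized. In part (a), the bound on $\ln|\Pi|$ is a small power of $T$. We do not determine the exact adaptive rate; Section 5 ends with an upper bound of order $T^{2/3}$.

## 3 Algorithm for the CBwO problem

Data collected for one objective must be reused for others. Ordinary importance sampling does this poorly, because an action needed today may have had probability zero in most earlier rounds. We instead divide by the *total* probability that the action has received. This weight depends on later decisions, which in turn depend on the data. To break that dependence, we split the rounds into levels. The choices made at a level never use the outcomes stored at that level.

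Let $\Lambda:=\ln(4dT^2|\Pi|/\delta)$, and for each level $i$ put
$$\epsilon_i:=2^{-i},\qquad \lambda_i:=\Lambda/\epsilon_i,\qquad k_i:=\lceil 2K\ln(1+T)/\epsilon_i\rceil,\qquad n_i:=\lceil 2(k_i+1)\lambda_i\rceil .$$
Level $i\ge1$ stores a list $U_i$ of contexts and a history $H_i$ of records $(P_s,x_s,a_s,o_s(a_s))$. Both start empty. The level is *open* once $|U_i|=n_i$. From the current contents of $H_i$, define
$$N_i(a|x):=\sum_{s\in H_i}P_s(a|x),\qquad \hat{\mathbf V}_{t,i}(P):=\sum_{s\in H_i}\frac{P(a_s|x_s)\,\phi_t(x_s,a_s,o_s(a_s))}{\lambda_i+N_i(a_s|x_s)} .$$
The error of this estimate is controlled by the *uncovered mass*
$$G_i(P):=\mathbb E_x\sum_aP(a|x)\,\frac{\lambda_i}{\lambda_i+N_i(a|x)} .$$
For an open level, let $\hat G_i$ be the same expression with $x$ uniform on $U_i$. For any other level, let $\hat G_i:=0$. Finally, set $\hat{\mathbf V}_{t,0}:=0$ and $\hat G_0:=0$.

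At level $i$ we maximize a pessimistic value computed from level $i-1$, plus a bonus for what level $i$ has not yet covered.

> **Optimization Problem (OP).** Given $t$ and $i$, find $Q\in\mathcal C(\Pi_t)$ that maximizes, to within $\epsilon_i$,
> $$f_t(\hat{\mathbf V}_{t,i-1}(Q))-8\,\hat G_{i-1}(Q)+100\,\hat G_i(Q).$$

**Algorithm 1.** In round $t$, receive the objective and do the following for $i=1,2,\ldots$

1. Let $Q$ solve (OP) for $t$ and $i$.
2. If level $i$ is not open, play $P_t=Q$, append $x_t$ to $U_i$, and end the round.
3. If $\hat G_i(Q)>\epsilon_i$, play $P_t=Q$, append the round's record to $H_i$, and end the round.
4. Otherwise, continue to level $i+1$.

Since $n_i\ge4^i$, a round visits $O(\ln(1+T))$ levels.

### 3.1 Computational complexity

The objective of (OP) is a concave function of the vector
$$\big(\hat{\mathbf V}_{t,i-1}(Q),\ 100\,\hat G_i(Q)-8\,\hat G_{i-1}(Q)\big)\in\mathbb R^{d+1},$$
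which is linear in $Q$ and has coordinates of size $O(T)$. Maximizing a linear function of this vector takes one AMO call on the stored contexts.

We now use the result of Agrawal et al. (2016, Appendix C.2), which rests on the cutting plane method of Lee et al. (2015). Under our assumption on $f_t$, a concave function of this form can be maximized with $\tilde O(d)$ calls to a linear optimization oracle and polynomial additional time. Here $\tilde O$ hides logarithms of the accuracy, and the solution is a convex combination of the oracle's answers. Hence every $P_s$ has support size $\tilde O(d)$, and $N_i$ can be evaluated in polynomial time. We regard any random bits of the solver as fixed in advance for each pair $(t,i)$.

## 4 Regret Analysis

We first show that a level cannot keep finding uncovered policies.

**Lemma 4.** *For $s\in H_i$, let $\gamma_s$ be the value of $\hat G_i(P_s)$ when $P_s$ was chosen. Then $\sum_{s\in H_i}\gamma_s\le2K\lambda_i\ln(1+T)$ and $|H_i|\le k_i\lambda_i$.*

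*Proof.* Consider the average over $x\in U_i$ of $\sum_a\ln(1+N_i(a|x)/\lambda_i)$. It starts at zero and never exceeds $K\ln(1+T)$. Since $\ln(1+y)\ge y/2$ on $[0,1]$, adding round $s$ raises it by at least $\gamma_s/(2\lambda_i)$. This proves the first claim. The second follows because $\gamma_s>\epsilon_i$. ∎

The next lemma is the only place where obliviousness is used. It is proved in Appendix A.

**Lemma 5.** *With probability at least $1-\delta$, the following holds at the start of every round $t$, for $i=0$ and every open level $i$, and for all $P\in\mathcal C(\Pi)$:*
$$\|\hat{\mathbf V}_{t,i}(P)-\mathbf V_t(P)\|_\infty\le8\,\hat G_i(P)+3\epsilon_i .$$

A round moves past a level only if that level covers the unknown optimum $P_t^*$. This keeps all later solutions nearly optimal.

**Lemma 6.** *Assume the event of Lemma 5. If round $t$ reaches level $i$, the solution $Q$ of (OP) satisfies $F_t(P_t^*)-F_t(Q)\le100\,\hat G_i(Q)+77\epsilon_i$.*

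*Proof.* We show along the way, by induction, that $\hat G_{i-1}(P_t^*)\le2\epsilon_{i-1}$ whenever level $i$ is reached. This is trivial for $i=1$.

Write $\Phi(P):=f_t(\hat{\mathbf V}_{t,i-1}(P))-8\hat G_{i-1}(P)$. Lemma 5 gives
$$F_t(P)-16\,\hat G_{i-1}(P)-3\epsilon_{i-1}\le\Phi(P)\le F_t(P)+3\epsilon_{i-1}.$$
Comparing $Q$ with $P_t^*$ in (OP), we obtain
$$\begin{aligned}F_t(P_t^*)-F_t(Q)+100\,\hat G_i(P_t^*)&\le100\,\hat G_i(Q)+16\,\hat G_{i-1}(P_t^*)+6\epsilon_{i-1}+\epsilon_i\\&\le100\,\hat G_i(Q)+77\epsilon_i .\end{aligned}$$
This implies the stated bound. If the round continues, then $\hat G_i(Q)\le\epsilon_i$. Since $F_t(P_t^*)\ge F_t(Q)$, the same inequality gives $\hat G_i(P_t^*)\le2\epsilon_i$. ∎

*Proof of Theorem 1.* Assume the event of Lemma 5. Let $\Gamma:=K\Lambda\ln(1+T)$, so that $n_i=\Theta(\Gamma4^i)$. By Lemma 6, a round stored in $U_i$ has regret at most $77\epsilon_i$, and a round $s\in H_i$ has regret at most $177\gamma_s$. By Lemma 4, level $i$ therefore contributes $O(\Gamma2^i)$ in total.

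Every level that opens has $n_i\le T$, so $2^i=O(\sqrt{T/\Gamma})$. These levels together contribute $O(\sqrt{\Gamma T})$. Levels open in order, so at most one other level $i$ receives any rounds. It receives at most $\min\{T,n_i\}\le\sqrt{Tn_i}$ of them, and contributes $O(\epsilon_i\sqrt{Tn_i})=O(\sqrt{\Gamma T})$. The running time was established in Section 3.1. ∎

## 5 Adaptive objectives

The adversary works in phases. In each phase it discloses a small set of contexts that contains almost all of each of $k$ candidate policies. What remains of each candidate is a private set of about $b$ contexts. One private set is profitable, and finding it takes about $k$ costly trials.

If that private set had been chosen before play, earlier trials would form a fair sample of it and would give it away. The adversary must instead choose it online, among the contexts not yet tried, and this requires about $b$ bits of freedom. The following object supplies that freedom even when $\ln|\Pi|$ is much smaller than $b$: the choice of the *other* candidates decides which part of a policy is private.

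**Definition 1.** Let $b\ge1024$ be a multiple of 128. A *selector of order $b$* consists of an integer $g\ge b^4$, a positive multiple $k$ of 4, a finite set $\mathcal L$ of labels, a map $\mathrm{Enc}:[g]^b\times[k]\to\mathcal L$, and functions $h_{i,\alpha}$ on $\mathcal L$ for $i\in[b]$ and $\alpha\in[g]$. For every $\theta\in[g]^b$, the function
$$q\mapsto h_{i,\alpha}(\mathrm{Enc}(\theta,q))$$
must be injective if $\alpha=\theta_i$, and must take at most $k/(bg)$ values otherwise. In particular, $k\ge bg$.

**Lemma 7.** *Given a selector of order $b$, let $T=bk^2/128$. There is a policy set with $|\Pi|\le b|\mathcal L|$ such that every algorithm has expected regret at least $2^{-15}\sqrt{bT}$ on some priced instance with adaptive prices.*

Selectors are easy to build if a label may contain all of $\theta$. The next lemma, proved in Appendix B, shows that much shorter labels suffice.

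**Lemma 8.**

*(a) For every large multiple $D$ of 20, there is a selector with $2^D\le b\le2^{3D}$, $k=2^{900D}$ and $\ln(b|\mathcal L|)=O(2^{-D/20}b)$.*

*(b) For infinitely many $n$, there is a selector with $b=n^{\omega(1)}$ and $\ln(bk|\mathcal L|)=O(n\ln^2n)$.*

*Proof of Theorem 2.* Combine Lemmas 7 and 8. In case (a), the regret is $\Omega(2^{D/40}\sqrt{T\ln|\Pi|})$ and $T\le2^{1803D}$, so $c=10^{-5}$ works for large $D$. In case (b), $\ln(T|\Pi|)=O(n\ln^2n)$, while the regret is $n^{\omega(1)}\sqrt T$. ∎

*Proof of Corollary 3.* Given a valid procedure, play the policy maximizing $\max I_t(\pi)-\mathbb E_x[\pi(x)c_t(x)]$. Together with the adversary of Theorem 2, this is an adaptive way of choosing policies. When all intervals are correct, round $t$ has regret at most $|I_t(\pi_t)|$. The remaining event adds at most $2T\cdot(1/T)=2$ to the expected regret. ∎

### 5.1 The instance and the adversary

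Fix a selector. Let $J:=b/128$ and $|X|:=64bk$, so that $T=Jk^2$. We identify a policy with the set of contexts on which it plays action 1.

Call the triples $(i,\alpha,h_{i,\alpha}(\ell))$ the *cells* of the label $\ell$. For each $j\in[J]$, draw an independent uniformly random function $\eta_j$ from the set of all cells to $X$. Let $\pi_{j,\ell}$ be the image under $\eta_j$ of the cells of $\ell$. The set $\Pi$ consists of all $\pi_{j,\ell}$ and the empty policy, so $|\Pi|\le b|\mathcal L|$. The algorithm is told the functions $\eta_j$. The outcomes $\mu_x$ are independent fair bits, drawn once before play.

The adversary maintains a set $W$ of *disclosed* contexts, initially empty. It charges
$$c_t(x)=\mu_x\ \text{ for }x\in W,\qquad c_t(x)=3/4\ \text{ for }x\notin W .$$
A *probe* is a round in which the algorithm plays action 1 at some $x\notin W$. It earns $\mu_x-3/4$, and $x$ is then added to $W$. Every other round earns zero and reveals no undisclosed bit.

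There are $J$ phases. At the start of phase $j$, define the following for every $\theta\in[g]^b$ and $q\in[k]$.

- The *common set* $C(\theta)$ is the image under $\eta_j$ of all cells with $\alpha\ne\theta_i$ of the labels $\mathrm{Enc}(\theta,1),\ldots,\mathrm{Enc}(\theta,k)$. By Definition 1, $|C(\theta)|\le k$.
- The *private cells* of $(\theta,q)$ are the $b$ cells of $\mathrm{Enc}(\theta,q)$ with $\alpha=\theta_i$. For fixed $\theta$, all $bk$ private cells are distinct. Let $S(\theta,q)$ be the image of the private cells of $(\theta,q)$.
- The *target* $S^*(\theta,q)$ consists of those $x\in S(\theta,q)\setminus(W\cup C(\theta))$ that are the image of exactly one of these $bk$ cells. For fixed $\theta$, the $k$ targets are disjoint.

The adversary draws $(\theta,q)$ with probability proportional to
$$2^{|S^*(\theta,q)|}\cdot\mathbb I\{\mu_x=1\text{ for all }x\in S^*(\theta,q)\},\tag{1}$$
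and adds $C(\theta)$ to $W$. Write $S^*$ for the chosen target. The phase ends after $k^2$ rounds, after $k/4$ probes, or right after a probe in $S^*$, whichever comes first. Then $S^*$ is added to $W$. A phase thus adds at most $k+k/4+b\le2k$ contexts to $W$.

After the last phase, or if all weights in (1) vanish, the adversary discloses all of $X$. The remaining rounds have zero regret.

### 5.2 Regret Analysis: Proof of Lemma 7

During phase $j$, the policy $\pi_{j,\mathrm{Enc}(\theta,q)}$ contains at most $b$ undisclosed contexts. Those in $S^*$ are worth $1/4$ each, and the others at least $-3/4$ each. Its value is therefore at least $(|S^*|-3b/4)/|X|$. The empty policy has value zero.

Let $\tau_j$ be the length of phase $j$, and put
$$\xi_j:=\tau_j\,\frac{(|S^*|-3b/4)^+}{|X|}+\sum_{x\text{ probed in phase }j}\Big(\frac34-\mu_x\Big),$$
with $\xi_j:=0$ if the phase never takes place. The algorithm's expected earnings equal $\mathbb E\sum_tF_t(P_t)$, so
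$$\mathbb E[\mathrm{regret}(T)]\ge\sum_{j=1}^J\mathbb E[\xi_j].\tag{2}$$
Note that $|\xi_j|\le k/2$.

We compare this process with a *planted* one. At the start of each phase, the planted process draws $(\theta,q)$ uniformly and overwrites $\mu$ with 1 on $S^*(\theta,q)$. It is otherwise identical. The *state* of either process consists of $\mu$ and the *record*. The record comprises the functions $\eta_j$, the pairs $(\theta,q)$ chosen so far, the disclosed bits, the rounds played and the algorithm's coins.

In the planted process, a bit affects the record only when it is disclosed, and every overwritten bit is disclosed by the end of its phase. Hence, between phases, the undisclosed bits are independent and fair given the record.

**Step 1: the two processes are close.** Take the planted state at the start of phase $j$ and condition on the record. After a planted step, the law of the undisclosed bits has density
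$$\rho(\mu)=\mathbb E_{\theta,q}\Big[2^{|S^*(\theta,q)|}\,\mathbb I\{\mu=1\text{ on }S^*(\theta,q)\}\Big]$$
with respect to the uniform law. The conditional law of $(\theta,q)$ given the new $\mu$ is exactly (1). A true step from the same state keeps $\mu$ uniform and uses this same conditional law. The total variation distance between the two steps is therefore at most $\frac12\sqrt{\mathbb E_\mu[\rho^2]-1}$, where $\mu$ is uniform.

For two independent uniform pairs $(\theta,q)$ and $(\theta',q')$,
$$\mathbb E_\mu[\rho^2]=\mathbb E\,2^{|S^*(\theta,q)\cap S^*(\theta',q')|}\le\mathbb E\,2^{|S(\theta,q)\cap S(\theta',q')|}.$$
The right side depends on the record only through $\eta_j$, over which we now average.

The two pairs can share their $i$th private cell only if $\theta_i=\theta_i'$. These events are independent and have probability $1/g$ each. Now fix both pairs and the images of the private cells of the first. Each unshared private cell of the second pair lands in $S(\theta,q)$ independently, with probability at most $b/|X|\le1/g$. So the average of the right side is at most $(1+1/g)^{2b}\le1+4b/g$.

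By Jensen's inequality, one phase adds at most $\sqrt{b/g}\le b^{-3/2}$ to the total variation distance between the processes. By the triangle inequality, the laws of their states at the end of any phase are within $Jb^{-3/2}\le1/4096$. Consequently, their values of $\mathbb E[\xi_j]$ differ by at most $k/4096$.

**Step 2: the target is large.** From here on we work in the planted process. A private cell of $(\theta,q)$ can fail to contribute to $S^*$ in two ways.

First, its image may collide with that of another of the $bk$ private cells. This has probability at most $bk/|X|=1/64$.

Second, it may have no collision, but its image may lie in $W\cup C(\theta)$. Over all $q$, there are at most $|W\cup C(\theta)|\le2Jk$ such cells. A uniform $q$ therefore has at most $2J=b/64$ of them on average.

Thus $\mathbb E[b-|S^*|]\le b/32$. By Markov's inequality, $|S^*|\ge7b/8$ with probability at least $3/4$.

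**Step 3: the target is rarely found.** Fix the state at the start of the phase, $\theta$, and all future contexts and coins. Simulate the phase with no overwriting and no target. The simulation does not depend on $q$ and makes at most $k/4$ probes. The actual phase agrees with it until the first probe in $S^*(\theta,q)$. The $k$ targets are disjoint and $q$ is uniform, so the target is probed with probability at most $1/4$.

**Step 4: each phase is costly.** Let $\nu_j$ be the number of probes in the phase. Given the past and $(\theta,q)$, a probe outside $S^*$ reveals a fair bit, and so adds $1/4$ to $\xi_j$ in expectation. At most one probe lies in $S^*$, and it adds $-1/4$. Hence
$$\mathbb E[\xi_j]\ge\mathbb E\Big[\tau_j\,\frac{(|S^*|-3b/4)^+}{|X|}+\frac{\nu_j}4\Big]-\frac12 .$$
By Steps 2 and 3, with probability at least $1/2$ the target has size at least $7b/8$ and is never probed. In that case $\tau_j=k^2$ or $\nu_j=k/4$, so the nonnegative quantity in brackets is at least $k/512$. This gives $\mathbb E[\xi_j]\ge k/1024-1/2$.

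By Step 1, the true process has $\mathbb E[\xi_j]\ge k/1024-k/4096-1/2\ge k/2048$. By (2), its expected regret is at least $Jk/2048\ge2^{-15}\sqrt{bT}$.

The algorithm was allowed to depend on $\eta_1,\ldots,\eta_J$. So there is one choice of these functions, and hence one $\Pi$, for which every algorithm has this much regret on average over $\mu$. For each algorithm, some $\mu$ attains at least the average. ∎

*Remark.* Confidence sums of order $T^{2/3}$ are achievable when rewards $r_s$ lie in $[0,1]$ and the context distribution is known. Let $N_t(a|x)$ count the rounds $s<t$ with $\pi_s(x)=a$. Take $\Lambda$ as in Section 3 with $d=1$ and $\delta=1/T$. For an integer $\lambda\ge\Lambda$, estimate $R(\pi)$ by
$$\frac1\lambda\sum_{s<t}r_s\,\mathbb I\{\pi(x_s)=a_s,\ N_s(a_s|x_s)<\lambda\}.$$
The conditional means of the terms sum to within $\Pr_x[N_t(\pi(x)|x)<\lambda]$ of $R(\pi)$. Along any sequence $\pi=\pi_t$, these probabilities sum to at most $K\lambda$. The conditional variances sum to at most $1/\lambda$, so Freedman's inequality bounds the remaining error by $O(\sqrt{\Lambda/\lambda})$. Optimizing $\lambda$ gives a confidence sum of $O(T^{2/3}(K\Lambda)^{1/3})$.

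# Appendix

## A Accuracy of the estimates (Proof of Lemma 5)

The case $i=0$ holds because $\|\mathbf V_t(P)\|_\infty\le1$. Only levels $i\le T$ can open. Fix one of them, and drop the subscript $i$ from $\epsilon,\lambda,k,n,N,G$ and $\hat G$.

### A.1 Independence

Give each list $U_j$ and each history $H_j$ its own infinite i.i.d. tape. An entry of a tape is a draw from $\mathcal D$ together with a random seed for sampling the action. Algorithm 1 decides where a round will be stored before it sees the context. We may therefore generate each round from the next unused entry of the corresponding tape, without changing the law of the process.

Condition on the tapes of $U_1,\ldots,U_i$ and $H_1,\ldots,H_{i-1}$. We claim that, at the start of each round, this determines the contents of the levels below $i$, the list $U_i$, and the list of policies recorded in $H_i$.

The claim follows by induction on the round. The first $i$ iterations of a round read only these objects and the objective, which was fixed in advance. In particular, iteration $i$ uses $\hat G_i$ but not $\hat{\mathbf V}_{t,i}$. If the round continues beyond level $i$, none of these objects changes.

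Thus, for each fixed $t$, the history $H_i$ consists of a fixed number of independent records, generated by fixed policies.

### A.2 Error in terms of uncovered mass

Keep this conditioning. Fix $t$, a policy $\pi\in\Pi$ and a coordinate $\varphi$ of $\phi_t$. For $s\in H_i$, let
$$Y_s:=\frac{\lambda\,\mathbb I\{\pi(x_s)=a_s\}\,\varphi(x_s,a_s,o_s(a_s))}{\lambda+N(a_s|x_s)}\in[-1,1].$$
These variables are independent, and $\frac1\lambda\sum_sY_s$ is the corresponding coordinate of $\hat{\mathbf V}_{t,i}(\pi)$. Writing $N$ for $N(\pi(x)|x)$, we have
$$\frac1\lambda\sum_s\mathbb EY_s=\mathbb E\Big[\frac{N}{\lambda+N}\,\varphi\big(x,\pi(x),o(\pi(x))\big)\Big],\qquad\sum_s\mathbb EY_s^2\le\mathbb E\Big[\frac{N\lambda^2}{(\lambda+N)^2}\Big]\le\lambda G(\pi).$$
The first identity shows that the bias is at most $G(\pi)$.

Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm Y_s}\le\exp(\pm\mathbb EY_s+\mathbb EY_s^2)$. By Markov's inequality,
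$$\Big|\sum_s(Y_s-\mathbb EY_s)\Big|\le\lambda G(\pi)+\Lambda$$
except with probability $2e^{-\Lambda}$. Take a union bound over levels, rounds, policies and coordinates, and then average over $\pi\sim P$. With probability at least $1-\delta/2$, for all $i$, $t$ and $P\in\mathcal C(\Pi)$,
$$\|\hat{\mathbf V}_{t,i}(P)-\mathbf V_t(P)\|_\infty\le2G(P)+\epsilon.\tag{3}$$

### A.3 Estimating the uncovered mass

We adapt the sparsification argument of Dudík et al. (2011). Add to $\Pi$ a dummy policy that selects no action. For a $k$-tuple $\sigma$ from this enlarged set and a policy $\pi\in\Pi$, let
$$u_{\sigma,\pi}(x):=\frac1{1+\#\{j:\sigma_j(x)=\pi(x)\}}\in[0,1].$$
Write $\hat{\mathbb E}$ for the average over the first $n$ contexts on the tape of $U_i$. Since $e^{-y}\le1-y/2$ on $[0,1]$, Markov's inequality gives
$$\mathbb Eu_{\sigma,\pi}\le2\hat{\mathbb E}u_{\sigma,\pi}+\frac{2(k+1)\Lambda}n\le2\hat{\mathbb E}u_{\sigma,\pi}+\epsilon\tag{4}$$
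except with probability $e^{-(k+1)\Lambda}$. There are at most $(2|\Pi|)^{k+1}$ pairs $(\sigma,\pi)$. So (4) holds for all pairs and all levels, except with probability $2T|\Pi|e^{-\Lambda}\le\delta/2$.

By Lemma 4, the weights $\frac1{k\lambda}\sum_{s\in H_i}P_s$ on $\Pi$ sum to at most one. Put the remaining mass on the dummy policy, and draw $\sigma_1,\ldots,\sigma_k$ independently from the result. For fixed $x$, the count in $u_{\sigma,\pi}(x)$ is binomial with parameters $k$ and $p=N(\pi(x)|x)/(k\lambda)$. For $p>0$,
$$\frac1{1+kp}\le\mathbb E_\sigma u_{\sigma,\pi}(x)=\frac{1-(1-p)^{k+1}}{(k+1)p}\le\min\Big\{1,\frac1{kp}\Big\}\le\frac2{1+kp},$$
where the first step is Jensen's inequality. The outer bounds also hold for $p=0$.

Averaging (4) over $\sigma$ gives $G(\pi)\le4\hat G(\pi)+\epsilon$. This extends to mixed policies by linearity. Substituting it in (3) proves the lemma. ∎

## B Constructing selectors (Proof of Lemma 8)

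We begin with a binary version of Definition 1.

**Definition 2.** A *collision code* with $m$ bits, $k_0$ queries and multiplicity $M$ consists of a map $\mathrm{Enc}_0:\{0,1\}^m\times[k_0]\to\mathcal L_0$ and functions $h_z$ on $\mathcal L_0$ for $z\in[m]$. For every $\omega\in\{0,1\}^m$, the function $q\mapsto h_z(\mathrm{Enc}_0(\omega,q))$ must be injective if $\omega_z=1$, and must take at most $k_0/M$ values if $\omega_z=0$.

**Lemma 9.** *Take a collision code with $k_0$ divisible by 4, and a multiple $b\ge1024$ of 128. Let $w(1),\ldots,w(g)\in[g_0]^R$ be words that pairwise differ in at least $r$ positions. If $bg_0\le m$, $g\ge b^4$ and $M^r\ge bg$, then there is a selector of order $b$ with $k=k_0^R$ and $\mathcal L=\mathcal L_0^R$.*

*Proof.* Index $bg_0$ of the $m$ bits by pairs $(i,\beta)\in[b]\times[g_0]$, and set the other bits to zero. Given $\theta$ and $l\in[R]$, let $\omega^l_{(i,\beta)}:=\mathbb I\{w(\theta_i)_l=\beta\}$. Define
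$$\mathrm{Enc}(\theta,(q_l)_l):=\big(\mathrm{Enc}_0(\omega^l,q_l)\big)_l,\qquad h_{i,\alpha}((\ell_l)_l):=\big(h_{(i,w(\alpha)_l)}(\ell_l)\big)_l .$$
If $\alpha=\theta_i$, every component refers to a bit equal to 1, so the composed map is injective. Otherwise, at least $r$ components refer to a bit equal to 0. The image then has size at most $k_0^R/M^r\le k/(bg)$. ∎

### B.1 Polynomial parameters

In the low-degree protocols of Babai et al. (2003) and Beimel et al. (2005), two short local descriptions of a polynomial together determine a bit of data. We extend this idea from a pair of queries to an exponentially large group, by packing Hamming balls.

Let $D$ be a multiple of 20 and let $e:=D/10$. Bits are indexed by the $D$-element subsets $z$ of $[3D]$, so $m=\binom{3D}{D}$ and $3^D\le m\le2^{3D}$. Queries are the points $q\in\mathbb F_2^{3D}$. Over $\mathbb F_2$, define
$$p_\omega(y):=\sum_z\omega_z\prod_{j\in z}y_j .$$
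The label $\mathrm{Enc}_0(\omega,q)$ consists of $q$ and the values of $p_\omega$ at all points within Hamming distance $D-e$ of $q$. Since $\binom{3D}{j-1}\le\frac12\binom{3D}{j}$ for $j\le D$,
$$\log_2|\mathcal L_0|\le3D+2^{1-e}m.\tag{5}$$

Fix $z$. Let $\mathrm{Cube}(q)$ be the set of points that agree with $q$ outside $z$. Every monomial other than $z$ omits some variable of $z$, and so sums to zero over this cube. Hence
$$\sum_{y\in\mathrm{Cube}(q)}p_\omega(y)=\omega_z.\tag{6}$$
The points of the cube that the label does not cover form a set $\mathrm{Far}(q)$. They are the points at distance less than $e$ from the antipode of $q$ in the cube. Put $s(q):=\sum_{y\in\mathrm{Far}(q)}p_\omega(y)$.

The binary entropy of $1/5$ is less than $3/4$. By the Gilbert–Varshamov bound, there is a linear code supported on $z$ with dimension $D/4$ and minimum distance at least $D/5=2e$. Its cosets partition the queries into *groups* of size $2^{D/4}$. Queries in the same group have the same cube, and their sets $\mathrm{Far}(\cdot)$ are pairwise disjoint.

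The label at $q$ therefore determines $s(q')$ for every other member $q'$ of its group. It also determines the sum of $p_\omega$ over $\mathrm{Cube}(q)\setminus\mathrm{Far}(q)$, which equals $s(q)+\omega_z$ by (6). So we can let $h_z$ output the group of $q$, together with the vector
$$\big(s(q')+\omega_z\,\mathbb I\{q'=q\}\big)_{q'\text{ in the group}} .$$
If $\omega_z=0$, this output is the same for all members of a group. If $\omega_z=1$, it is different for each member. We have obtained a collision code with $k_0=2^{3D}$ and $M=2^{D/4}$.

Now let $g_0:=2^{D/20}$, and let $b$ be the largest multiple of 128 with $bg_0\le m$. For large $D$, we have $2^D\le b\le2^{3D}$ and $b=\Theta(2^{-D/20}m)$. As words, take the polynomials of degree less than 240 over the field of size $g_0$, evaluated at $R=300$ points. They pairwise differ in at least $r=60$ positions. Moreover,
$$g=2^{12D}\ge b^4,\qquad M^r=2^{15D}\ge bg .$$
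Lemma 9 gives a selector with $k=2^{900D}$. By (5), $\ln(b|\mathcal L|)=O(2^{-D/10}m)=O(2^{-D/20}b)$. This proves part (a).

### B.2 Very short labels

We use the following theorem of Grolmusz (2000), in the form stated by Dvir and Gopi (2016). There is a constant $c_0>0$ such that, for infinitely many $n$, there are $m=\lfloor\exp(c_0\ln^2n/\ln\ln n)\rfloor$ pairs $u_z,v_z\in\mathbb Z_6^n$ satisfying
$$\langle u_z,v_z\rangle=0,\qquad\langle u_y,v_z\rangle\in\{1,3,4\}\quad\text{for }y\ne z .$$
By appending a coordinate equal to 0 in every $u_z$ and to 1 in every $v_z$, we may assume that $v_z\not\equiv0\pmod2$.

The code below is the Dvir–Gopi protocol, in the form used by Liu et al. (2017). For $q\in\{0,1\}^n$, put $\chi_y(q):=(-1)^{\langle u_y,q\rangle}\in\mathbb F_3$. The label $\mathrm{Enc}_0(\omega,q)$ consists of $q$ and the two sums
$$\sum_y\omega_y\chi_y(q)\in\mathbb F_3,\qquad\sum_y\omega_y\chi_y(q)\,u_y\in\mathbb F_3^n .$$
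It has $O(n)$ bits. For each $z$, it determines
$$s_z(q):=\sum_y\omega_y\chi_y(q)\big(1-\langle u_y,v_z\rangle\big)\in\mathbb F_3 .$$

Pair $q$ with $q':=q+v_z\bmod2$. Terms with inner product 1 or 4 vanish modulo 3. Terms with inner product 3 have opposite signs at $q$ and $q'$. Hence
$$s_z(q)+s_z(q')=2\omega_z\chi_z(q),$$
which is zero exactly when $\omega_z=0$. Let $h_z$ output the unordered pair $\{q,q'\}$, together with $s_z(q)$ if $q$ is its lexicographically smaller member, and $-s_z(q)$ otherwise. This is a collision code with $k_0=2^n$ and $M=2$.

Let $b$ be the largest multiple of 128 with $b^5\le m$. Apply Lemma 9 with $g=g_0=b^4$ and the constant words of length $R=r=\lceil\log_2m\rceil$, so that $M^r\ge m\ge bg$. The resulting selector has $b=n^{\omega(1)}$ and $\ln(bk|\mathcal L|)=O(n\ln m)=O(n\ln^2n)$. This proves part (b). ∎
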